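\documentclass[conference,a4paper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\perm}{perm}
\newcommand{\F}{\mathbb{F}}
\newcommand{\bl}{\boldsymbol{\lambda}}

\begin{document}
\title{Service Capacity of Erasure Coded Storage with Hot and Cold Files}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study systems that keep $K$ files on $N$ unit-rate nodes, each holding one file's worth of data. Every file is requested at rate up to $b$, and any $m$ files, not known in advance, may become hot and draw an additional rate $p$ each. For all $1\le m<K$, we find an explicit number $\theta(K,m)$ such that every code that serves these demands, linear or not and over any finite alphabet, has $N\ge Kb+mp/\theta(K,m)$. Ternary linear codes meet this bound to within $3^K$ nodes, and exactly for suitable $b$ and $p$. For integer rates, replication is therefore optimal if $m>2K/3$, and is beaten for all large $p$ otherwise. If a fixed fraction of many files is hot, the bound can be met within a factor $1+\eta$ once $p$ exceeds a constant independent of $K$. For an arbitrary bounded demand region, we show that ternary codes are optimal to within $3^K$ nodes among scalar linear codes over all finite fields.
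\end{abstract}

\section{Introduction}

A storage provider has to decide what its nodes will hold before it knows which files will be popular. Under replication, every file needs enough copies for its own peak, and the copies of files that are currently cold stand idle. Coding lets idle nodes work for the hot files, but a request served from coded data occupies several nodes. The basic design question is how much can be gained from this exchange, and with which code.

The \emph{service rate region} makes the question precise. It was computed for replicas combined with a maximum-distance-separable (MDS) core in \cite{aktas2017} for two files, and by Anderson et al.\ \cite{anderson2018} for three files. Much of the later work also starts from a given code and studies its region; see, e.g., \cite{aktas2021,ly2025,choudhary2026}. The reverse problem, covering a given region with the fewest nodes, is one of the two main directions posed in \cite{aktas2021}.

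The closest results on the reverse problem concern linear codes. Kazemi et al.\ \cite{kazemi2021} solve it over $\F_2$ for two files with peak and total rate constraints. They also give lower bounds for $K$ files, which are tight when only the total rate is constrained and is a multiple of $2^{K-1}$. K{\i}l{\i}\c{c} et al.\ \cite{kilic2024} ask how the answer depends on the field. They settle simplex-shaped regions over $\F_2$ up to rounding, and give a lower bound over $\F_q$ that weakens as $q$ grows. Lember and Riet \cite{lember2024} show that long uniformly random binary codes serve half a request per node in the worst case. To our knowledge, the optimum was not known when several files can be hot together, even among linear codes.

We determine this optimum for the regions in which any $m$ of the $K$ files may be hot, for all $m<K$, up to an additive term that does not depend on the request rates. The lower bound holds for all codes, including vector and nonlinear ones. The codes that attain it mix replicas with coded nodes, as in \cite{anderson2018}, but they have no MDS core. They consist of layers, where a node in layer $d$ combines $d$ files and is decoded mainly with the help of idle nodes in layer $d-1$. By contrast, when $m^2\ge K$ and cold files have no demand, an MDS core gains nothing over replication beyond rounding.

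Several ingredients come from earlier work. Recovery from two nodes that differ in one file is the mechanism of the simplex code, and our layers resemble those of the retrieval scheme of Sun and Jafar \cite{sun2017}. Bounding service rates by weights on nodes is the vertex cover method of \cite{kazemi2020}. Spreading requests over small codes with an expander follows batch code constructions \cite{ishai2004}.

Sec.~\ref{prelim} describes the model. Sec.~\ref{linear} treats linear codes and arbitrary regions. Sec.~\ref{hot} states the main theorem and gives the construction, and Sec.~\ref{converse} proves the lower bound. Sec.~\ref{many} lets the number of files grow.

\section{Preliminaries}\label{prelim}

The files $f_1,\dots,f_K$ are elements of a finite alphabet $\Sigma$ with $|\Sigma|\ge2$. A \emph{node} is a function $g:\Sigma^K\to\Sigma$, and a \emph{code} is a list of $N$ nodes. The \emph{support} $\supp(g)\subseteq[K]:=\{1,\dots,K\}$ indexes the files on which $g$ depends. Constant nodes are useless, so we assume that supports are nonempty. A code is (scalar) \emph{linear} if $\Sigma=\F_q$ and each node has the form $\sum_jv_jf_j$; we identify such a node with $v\in\F_q^K$. Codes that cut files into pieces and mix the pieces are covered by the general definition.

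An \emph{$f_i$-repair group} is a minimal set of nodes whose contents determine $f_i$. As in \cite{anderson2018}, a request counts in full at every node of the repair group that serves it, and every node has service rate $1$. A demand $\bl\in\mathbb{R}_{\ge0}^K$ belongs to the service rate region $\mathcal S$ if each $\lambda_i$ can be split among the $f_i$-repair groups so that no node receives a total rate above $1$. The region is convex and closed under decreasing coordinates.

Fix $1\le m<K$, and write $n=K-m$ and $t^+=\max(t,0)$. For $b,p\ge0$, let
\[
\mathcal H(b,p)=\Big\{\bl\in[0,b+p]^K:\ \sum_i(\lambda_i-b)^+\le mp\Big\}.
\]
A \emph{hot set} is an $m$-subset $A\subseteq[K]$, and the files outside it are \emph{cold}. Each point of $\mathcal H(b,p)$ is dominated by a convex combination of the vectors $b\mathbf 1+p\mathbf 1_A$. Hence $\mathcal S\supseteq\mathcal H(b,p)$ if and only if $\mathcal S$ contains these vectors. Replication achieves this with $K\lceil b+p\rceil$ nodes.

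\begin{example}\label{ex:three}
Let $K=3$ and $m=2$. Over $\F_3$, store four copies of each file and the six nodes $f_i\pm f_j$, $i<j$. Suppose that $f_1$ and $f_2$ are hot. Their copies serve rate $8$. The nodes $f_1\pm f_3$ and $f_2\pm f_3$, each with a copy of $f_3$, serve rate $4$. The two nodes $f_1\pm f_2$ together serve rate $1$. These $18$ nodes cover $\mathcal H(0,13/2)$, while $18$ replicas cover only $\mathcal H(0,6)$. We will see that no code improves on the ratio $13/18$.
\end{example}

\section{Linear codes}\label{linear}

We first show that, apart from rounding, only the supports matter in the design of a linear code. An \emph{$i$-pattern} is a list $(S_1,\dots,S_\ell)$ of $\ell\le K$ nonempty subsets of $[K]$ such that $i$ lies in at least one of them and no $j\ne i$ lies in exactly one. Let $x=(x_S)$ assign a nonnegative number to each nonempty $S\subseteq[K]$. Define $\mathcal P(x)$ as the set of demands for which each $\lambda_i$ can be split among the $i$-patterns so that each $S$ receives load at most $x_S$. A set that occurs several times in a pattern is loaded once per occurrence. For a bounded $\mathcal R\subseteq\mathbb R_{\ge0}^K$, put
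\[
\nu(\mathcal R)=\inf\Big\{\sum_Sx_S:\ \mathcal R\subseteq\mathcal P(x)\Big\}.
\]
For a polytope $\mathcal R$, this is a linear program in which no field appears.

\begin{theorem}\label{thm:linear}
(a) A linear code over any finite field that has $x_S$ nodes with support $S$ satisfies $\mathcal S\subseteq\mathcal P(x)$.

(b) Let $q\ge3$ be a prime power. Given $x$, store $\lceil x_S/(q-1)^{|S|}\rceil$ copies of every $v\in\F_q^K$ with support $S$, for all nonempty $S$. This code satisfies $\mathcal S\supseteq\mathcal P(x)$, and a pattern of length $\ell$ is served by repair groups of size at most $\ell$.

Consequently, the least length $N_q(\mathcal R)$ of a linear code over $\F_q$ that covers $\mathcal R$ is at least $\nu(\mathcal R)$ for every $q$, and at most $\nu(\mathcal R)+q^K$ for $q\ge3$.
\end{theorem}

\begin{proof}
(a) By minimality, an $f_i$-repair group is linearly independent and expresses the unit vector $e_i$ with all coefficients nonzero. A coordinate $j\ne i$ that lay in exactly one support could not cancel. The supports therefore form an $i$-pattern.

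(b) Since $q\ge3$, every element of $\F_q$ is a sum of two nonzero elements, and hence of any larger number of them. Given an $i$-pattern, we can thus choose, one coordinate at a time, vectors $v^{(1)},\dots,v^{(\ell)}$ with supports $S_1,\dots,S_\ell$ and sum $e_i$. For each $j$, multiply coordinate $j$ of all these vectors by a common uniformly random element of $\F_q^*$, independently over $j$. The sum remains a nonzero multiple of $e_i$, so the vectors contain an $f_i$-repair group. Moreover, $v^{(t)}$ is now uniform among the $(q-1)^{|S_t|}$ vectors with support $S_t$. Routing the rate of each pattern according to this distribution loads each vector with support $S$ by at most $x_S/(q-1)^{|S|}$, which its copies can share.

The last claim follows because rounding adds fewer than $q^K-1$ nodes.
\end{proof}

\section{Hot and cold files}\label{hot}

For $0\le d\le K$, define
\[
\beta_d=\binom nd m^{-d},\quad \tau_d=\binom Kd m^{-d},\quad G_d=\sum_{j=1}^d\tau_j.
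\]
Call a pair of integers $(c,D)$ \emph{admissible} if $1\le c\le n$, $c\le D\le K$, and $\beta_D\le\beta_c$. For such a pair, set
\begin{equation}\label{eq:E}
\gamma=\frac{\beta_D}{2\beta_c},\qquad
E(c,D)=\frac{1-\beta_D-\gamma(1-\beta_c)}{G_D-\gamma G_c}.
\end{equation}
Let $E$ be the maximum of $E(c,D)$ over admissible pairs, and let
\[
\theta=\theta(K,m)=\frac{1+E}{2}.
\]
We have $E\ge E(n,K)=1/G_K>0$. The numerator in \eqref{eq:E} equals $1-\gamma-\beta_D/2$, and the denominator is at least $(1-\gamma)G_D$. Hence
\begin{equation}\label{eq:Eupper}
E(c,D)\le(1-\beta_D/2)^+/G_D.
\end{equation}

\begin{theorem}\label{thm:main}
Let $1\le m<K$ and $b,p\ge0$.

(a) Every code over any finite alphabet with $\mathcal S\supseteq\mathcal H(b,p)$ has
\[
N\ge Kb+\frac{mp}{\theta(K,m)}.
\]

(b) For every prime power $q\ge3$, some linear code over $\F_q$ covers $\mathcal H(b,p)$ with at most $Kb+mp/\theta(K,m)+q^K$ nodes, using repair groups of size at most three. The term $q^K$ can be dropped when $b$ and $p$ are multiples of a certain positive integer that depends only on $K$, $m$, and $q$.
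\end{theorem}

Thus $\theta$ is the largest rate of hot requests that can be guaranteed per node, and we call it the \emph{service capacity}. Part (a) is proved in Sec.~\ref{converse}.

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Take an admissible pair with $E(c,D)=E$. Let $x_S=x_{|S|}$, where
\begin{equation}\label{eq:x}
x_d=\begin{cases}(1-\gamma)m^{-d},&1\le d\le c,\\ m^{-d},&c<d\le D,\\0,&d>D.\end{cases}
\end{equation}
Fix a hot set $A$. Below, $i$ ranges over $A$, and $B,B'$ are nonempty sets of cold files.

\textbf{Step 1: Use the supports that need no cold helper.}
Send rate $x_1$ to each pattern $(\{i\})$. For each $S$ with $|S\cap A|\ge2$, send total rate $x_S/2$ to $(S,S)$, divided equally among the files in $S\cap A$.

\textbf{Step 2: Let each layer help the next.}
For $|B|<D$, send rate $x_B/m$ to the $i$-pattern $(B\cup\{i\},B)$. This exhausts $B$. It also exhausts $B\cup\{i\}$, except that $\gamma m^{-c-1}$ is left when $|B|=c$.

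\textbf{Step 3: Use the cold supports in the top layer.}
Suppose that $c<D$ and $\gamma>0$, so that $D\le n$. For $|B|=c$, divide the rate $\gamma m^{-c-1}$ equally among the $i$-patterns $(B\cup\{i\},B',B')$ with $B'\supseteq B$ and $|B'|=D$. The sets $B'$ have not been used before, and their total load is
\[
2m\binom nc\gamma m^{-c-1}=2\gamma\beta_c=\beta_D=\binom nDx_D.
\]
By symmetry, each receives exactly $x_D$.

Every support with one hot file has now served rate $x_S$, and every support with more has served $x_S/2$. Of the $m^d\tau_d$ supports of size $d$, exactly $m^d\beta_{d-1}$ contain one hot file and $m^d\beta_d$ contain none. The total rate $T$ therefore satisfies
\begin{align*}
2T&=\sum_dm^dx_d(\tau_d+\beta_{d-1}-\beta_d)\\
&=(G_D-\gamma G_c)+(1-\beta_D)-\gamma(1-\beta_c).
\end{align*}
Since $\sum_Sx_S=G_D-\gamma G_c$, we get $T=\theta\sum_Sx_S$, and the hot files share this rate equally. Multiply $x$ by $mp/T$, add $b$ to each $x_{\{j\}}$, and apply Theorem~\ref{thm:linear}(b). All coefficients are rational, so no rounding occurs for suitably divisible $b$ and $p$.
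\end{proof}

For a fixed $d$-set $S$ and a uniformly random hot set $A$, the probabilities that $|S\cap A|=1$ and that $S\cap A=\emptyset$ are $\beta_{d-1}/\tau_d$ and $\beta_d/\tau_d$. Their difference is
\[
\Delta_d=\frac{\beta_{d-1}-\beta_d}{\tau_d}
=\frac{d\binom{K-d}{m-1}-\binom{K-d}{m}}{\binom Km}.
\]
For $1\le d<K$, Pascal's rule gives
\begin{equation}\label{eq:delta}
\Delta_{d+1}-\Delta_d=\frac{\binom{K-d}{m-1}\big(2(n+1)-(m+1)d\big)}{(K-d)\binom Km}.
\end{equation}
In particular, $\Delta_d$ is first nondecreasing and then nonincreasing.

\begin{corollary}\label{cor:threshold}
If $3m>2K$, then $\theta=m/K$, so replication is optimal among all codes whenever $b+p$ is an integer. If $3m\le2K$, then $\theta>m/K$, so replication is not optimal for large $p$.
\end{corollary}

\begin{proof}
With $x_d$ as in \eqref{eq:x}, $E(c,D)$ is the average of $\Delta_1,\dots,\Delta_D$ with the positive weights $m^dx_d\tau_d$. Also $E(1,1)=\Delta_1=2m/K-1$. If $m>2n$, then $\Delta_d$ is nonincreasing by \eqref{eq:delta}, so $E=\Delta_1$. If $n<m\le2n$, then $(1,2)$ is admissible and $\Delta_2>\Delta_1$. If $m\le n$, then $E>0\ge\Delta_1$.
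\end{proof}

\begin{example}
Let $m=1$. By \eqref{eq:Eupper}, pairs with $D<K$ give at most $1/(2G_{K-1})$, so $E=1/G_K=1/(2^K-1)$. For $b=0$ we obtain $N\ge(2-2^{1-K})p$ for all codes. This was known for binary linear codes \cite{kazemi2021}. The bound in \cite{kilic2024} for linear codes over $\F_q$ is $(1+q^{-1}+\dots+q^{1-K})p$.
\end{example}

\begin{example}
Let $K=3$, $m=2$, and $b=0$. Then $E=E(1,2)=4/9$ and $\theta=13/18$, so Example~\ref{ex:three} is optimal. In a binary linear code, every repair group for a hot file has a node whose support meets $A$ exactly once. A node has this property for at most two of the three hot sets. Hence $N\ge3p$, which is an instance of the hyperplane bound in \cite{kazemi2021}. The condition $q\ge3$ in Theorems~\ref{thm:linear} and~\ref{thm:main} is therefore needed.
\end{example}

\begin{example}
In a system of replicas with an MDS core \cite{anderson2018}, a repair group is either one replica or a set of $K$ nodes with at most one replica of each file. Give weight $1$ to hot replicas, $0$ to cold replicas, and $1/m$ to coded nodes. Each repair group for a hot file then has weight at least $1$. Averaging over $A$ shows that covering $\mathcal H(0,p)$ requires $mp\le N\max(m/K,1/m)$. For $m^2\ge K$ this says $N\ge Kp$, whatever the numbers of replicas and coded nodes.
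\end{example}

\section{Arbitrary codes}\label{converse}

To prove Theorem~\ref{thm:main}(a), we give each node a price that depends on the hot set. Every repair group for a hot file will cost at least $2$, while every node will cost at most $2\theta$ on average. The prices are built from the following sequence.

\begin{lemma}\label{lem:z}
There are $W\in[0,1]$ and numbers $z_0=1,z_1,\dots,z_K$ such that, for $1\le d\le K$,
\begin{enumerate}
\item[(i)] $1-W\le z_d\le1-W/2$;
\item[(ii)] $\beta_{d-1}z_{d-1}-\beta_dz_d\le E\tau_d$, with equality for $d=1$;
\item[(iii)] $z_d>z_{d-1}$ only if $\beta_d<\beta_{d-1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\psi_d=\beta_d-1+EG_d$. For an admissible pair, the inequality $E\ge E(c,D)$ says that
\begin{equation}\label{eq:psi}
\psi_D\ge\frac{\beta_D}{2\beta_c}\,\psi_c.
\end{equation}
Taking $c=\min(D,n)$ shows that $\psi_D\ge0$ for all $D\in[K]$. Define
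\begin{gather*}
W=\min\Big(1,\ \min_{1\le d\le n}2\psi_d/\beta_d\Big),\\
L_d=\psi_d-W\beta_d,\qquad U_d=\psi_d-W\beta_d/2.
\end{gather*}
For $d\in[K]$ we have $U_d\ge\max(0,L_d)$ and
\begin{align}
L_d-L_{d-1}&=\tau_d\big(E-(1-W)\Delta_d\big),\label{eq:L}\\
U_d-U_{d-1}&=\tau_d\big(E-(1-W/2)\Delta_d\big).\label{eq:U}
\end{align}

\textbf{Step 1: Show that $L_c\le U_D$ whenever $1\le c\le D\le K$.}
Suppose that this fails for some $D$, and choose $c\in[D]$ to maximize $L_c$. Then $L_c>U_D\ge0$ and $c<D$. From $L_{c+1}\le L_c$ and \eqref{eq:L},
\begin{equation}\label{eq:drop}
(1-W)\Delta_{c+1}\ge E>0.
\end{equation}
Thus $W<1$ and $\beta_{c+1}<\beta_c$. In particular $c\le n$, and $\beta_d$ is nonincreasing for $d\ge c$, because the ratios $\beta_{d+1}/\beta_d=(n-d)/((d+1)m)$ decrease. Since $W<1$, we have $U_a=0$ for some $a\in[n]$.

\textit{\textbf{Case 1} ($a>c$):}
The pair $(c,a)$ is admissible and $\psi_a=W\beta_a/2$. So \eqref{eq:psi} gives $\psi_c\le W\beta_c$, contradicting $L_c>0$.

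\textit{\textbf{Case 2} ($2\le a\le c$):}
Since $U_a\le U_{a-1}$, \eqref{eq:U} gives $(1-W/2)\Delta_d\ge E$ for $d=a$. By \eqref{eq:drop} the same holds for $d=c+1$, and by \eqref{eq:delta} it holds for all $d$ in between. Hence $L_c\le U_c\le U_a=0$, a contradiction.

\textit{\textbf{Case 3} ($a=1$):}
Write $r=n/m$ and $t=E\tau_1=E(1+r)>0$. Then $\psi_1=r-1+t=Wr/2<r/2$, so
\[
t<1-r/2\quad\text{and}\quad r<2.
\]
As $L_1=-\psi_1\le0$, we have $c\ge2$. From $L_{c-1}\le L_c$, \eqref{eq:L}, and \eqref{eq:drop}, we get $\Delta_c\le\Delta_{c+1}$. Since $c\le n$, \eqref{eq:delta} yields
\[
(m+1)c\le2(n+1)\le4m.
\]
So either $c=2$ and $r\ge1$, or $c=3$ and $r>3/2$. Also $r<2$ implies $\beta_c\le\beta_1$, and therefore
\[
0<L_c\le-(r-1+t)+E(\tau_2+\dots+\tau_c).
\]
Now use $\tau_d\le(1+r)^d/d!$. For $c=2$ we obtain $(r-1)(1-t/2)<0$, which is false. For $c=3$ we have $E(\tau_2+\tau_3)\le3t$, so $r-1<2t<2-r$. This gives $r<3/2$, which is false as well.

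\textbf{Step 2: Define the sequence.}
Let $s_0=0$ and $s_d=\max(0,L_1,\dots,L_d)$. By Step~1, $L_d\le s_d\le U_d$ for $d\in[K]$. We can therefore choose $z_d$ satisfying (i) with $\beta_d(1-z_d)=\psi_d-s_d$; for $d>n$ both sides vanish. Then
\[
\beta_dz_d=1-EG_d+s_d\qquad(0\le d\le K),
\]
and the inequality in (ii) holds because $s_d$ is nondecreasing. Equality at $d=1$ amounts to $L_1\le0$. If $W<1$, this follows from Step~1, as some $U_a$ is zero. If $W=1$, then $L_1=EG_1-1\le0$ by \eqref{eq:Eupper}.

Finally, $z_1\le z_0$. For $d=2,\dots,K$ in turn, lower $z_d$ to $z_{d-1}$ if (iii) fails at $d$. This preserves (i), makes the left side of (ii) nonpositive at $d$, and does not increase it at $d+1$.
\end{proof}

For a node $g$, let $\perm(g)\subseteq\supp(g)$ be the set of $j$ such that $g$ is a permutation of $f_j$ for every value of the other files. Call $g$ \emph{full} if $\perm(g)=\supp(g)$. Linear nodes are full. A node that is not full can help nodes with smaller supports, so we will give it a smaller discount when it is cold. Let $\tilde z_d=\min(z_0,\dots,z_d)$. For $d=|\supp(g)|$, set
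\begin{align*}
\xi(g)&=\begin{cases}z_d,&g\text{ is full},\\ \tilde z_d,&\text{otherwise},\end{cases}\\
\zeta(g)&=\begin{cases}z_{d-1},&g\text{ is full or }|\perm(g)|=1,\\ \tilde z_{d-1},&\text{otherwise}.\end{cases}
\end{align*}
The price of $g$ under the hot set $A$ is
\[
w_A(g)=\begin{cases}
1-\xi(g),&\supp(g)\cap A=\emptyset,\\
1+\zeta(g),&\supp(g)\cap A=\{i\}\subseteq\perm(g),\\
1,&\text{otherwise}.
\end{cases}
\]
By Lemma~\ref{lem:z}(i), every price is at least $W/2$, and $\zeta(g)\ge1-W\ge0$.

\begin{lemma}\label{lem:groups}
An $f_i$-repair group has total price at least $2$ if $i\in A$, and at least $1-z_1$ if $i\notin A$.
\end{lemma}

\begin{proof}
We use a counting observation. Suppose that a node $g$ and a possibly empty tuple of nodes $Y$ determine $f_i$, and that $Y$ does not depend on $f_i$. Fix a value $y$ taken by $Y$. For $a\in\Sigma$, consider the values that $g$ takes when $f_i=a$ and $Y=y$. These are $|\Sigma|$ nonempty disjoint subsets of $\Sigma$, so each is a singleton. Hence
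\begin{equation}\label{eq:pi}
g=\pi(f_i,Y),\quad\text{with each }\pi(\cdot,y)\text{ a permutation.}
\end{equation}

In particular, a repair group of size one is a full node with support $\{i\}$. Its price is $2$ if $i\in A$ and $1-z_1$ otherwise. A larger group costs at least $W\ge1-z_1$, which settles $i\notin A$.

Now let $i\in A$, and take a group with at least two nodes. A node whose support meets $A$ costs at least $1$, so we may assume that there is exactly one such node $g$. Let $Y$ consist of the others. By \eqref{eq:pi}, $w_A(g)=1+\zeta(g)$. By minimality, $d=|\supp(g)|\ge2$. If $Y$ has two or more nodes, the total price is at least $1+(1-W)+2(W/2)=2$. It remains to treat $g=\pi(f_i,h)$ for a single node $h$, where we must show that $\xi(h)\le\zeta(g)$.

\textit{\textbf{Case 1} ($\perm(g)$ contains some $j\ne i$):}
Varying $f_j$ shows that $h$ takes every value in $\Sigma$ and that each $\pi(a,\cdot)$ is onto, hence a permutation. So $\supp(h)=\supp(g)\setminus\{i\}$ and $\perm(h)=\perm(g)\setminus\{i\}$. Thus $h$ is full if and only if $g$ is, and $\xi(h)=\zeta(g)$.

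\textit{\textbf{Case 2} ($\perm(g)=\{i\}$):}
Here $\zeta(g)=z_{d-1}$ and $\supp(h)\supseteq\supp(g)\setminus\{i\}$. If $h$ is not full, then $\xi(h)\le\tilde z_{d-1}\le z_{d-1}$. Suppose that $h$ is full. As $d\ge2$, some $\pi(a,\cdot)$ is not constant. Varying any one file in $\supp(h)$ takes $h$ through all of $\Sigma$, so $g$ depends on that file. Hence $|\supp(h)|=d-1$ and $\xi(h)=z_{d-1}$.
\end{proof}

\begin{lemma}\label{lem:average}
For every node $g$, the average of $w_A(g)$ over all hot sets is at most $1+E$.
\end{lemma}

\begin{proof}
Write $d=|\supp(g)|$, $\varphi=|\perm(g)|$, $\xi=\xi(g)$, and $\zeta=\zeta(g)$. By the probabilities computed in Sec.~\ref{hot}, the claim is
\begin{equation}\label{eq:avg}
\frac\varphi d\,\beta_{d-1}\zeta-\beta_d\,\xi\le E\tau_d.
\end{equation}
We always have $\zeta\le z_{d-1}$, so Lemma~\ref{lem:z}(ii) gives \eqref{eq:avg} if $\xi=z_d$. Otherwise $g$ is not full and $\tilde z_d<z_d$, so $\varphi\le d-1$ and $\xi=\tilde z_{d-1}$. Summing (ii) from $d$ to $K$ and using $\beta_K=0$ gives
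\begin{equation}\label{eq:tail}
\beta_{d-1}z_{d-1}\le E\sum_{j=d}^K\tau_j.
\end{equation}
The ratios $\rho_j=\tau_j/\tau_{j-1}=(K-j+1)/(jm)$ decrease in $j$, and $\beta_d=(\rho_d-1/d)\beta_{d-1}$.

\textit{\textbf{Case 1} ($\zeta=\xi$):}
The left side of \eqref{eq:avg} is at most $\xi\beta_{d-1}(1-\rho_d)$. This is nonpositive if $\rho_d\ge1$. If $\rho_d<1$, the sum in \eqref{eq:tail} is at most $\tau_d/(1-\rho_d)$, and \eqref{eq:avg} follows from $\xi\le z_{d-1}$.

\textit{\textbf{Case 2} ($\zeta\ne\xi$):}
Then $\varphi=1$ and $\zeta=z_{d-1}>\tilde z_{d-1}$. So $z_j>z_{j-1}$ for some $j$ with $2\le j\le d-1$. Thus $d\ge3$, and Lemma~\ref{lem:z}(iii) gives $n+1<(m+1)j\le(m+1)(d-1)$. It follows that $K-d<md$, so $\rho_\ell\le d/\ell$ for all $\ell>d$. Consequently
\[
\sum_{\ell=d}^K\frac{\tau_\ell}{\tau_d}\le1+\frac d{d+1}\sum_{u\ge0}\Big(\frac d{d+2}\Big)^{u}\le\frac{d+3}2\le d.
\]
By \eqref{eq:tail}, the first term of \eqref{eq:avg} is at most $E\tau_d$.
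\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Take a splitting that serves $b\mathbf1+p\mathbf1_A$. Prices are nonnegative and each node has load at most $1$, so Lemma~\ref{lem:groups} gives
\[
2m(b+p)+(1-z_1)nb\le\sum_gw_A(g).
\]
The equality in Lemma~\ref{lem:z}(ii) reads $m-nz_1=EK$, so the left side is $2mp+(1+E)Kb$. By Lemma~\ref{lem:average}, the average of the right side over $A$ is at most $(1+E)N$. Divide by $1+E=2\theta$.
\end{proof}

\section{Many files}\label{many}

Because of the term $q^K$, Theorem~\ref{thm:main}(b) is informative only when the demand is exponential in $K$. We now remove this restriction when a fixed fraction $\alpha\in(0,1)$ of the files is hot. Define $\theta(\alpha)=\frac12(1+\sup E(c,D))$ by \eqref{eq:E} with
\[
\beta_d=\frac{(1/\alpha-1)^d}{d!},\qquad\tau_d=\frac{\alpha^{-d}}{d!},
\]
where the supremum is over $1\le c\le D<\infty$ with $\beta_D\le\beta_c$.

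\begin{theorem}\label{thm:many}
Let $0<\alpha<1$. If $K\to\infty$ and $m/K\to\alpha$, then $\theta(K,m)\to\theta(\alpha)$. Moreover, for every $\eta>0$ there are $K_0$, $p_0$, and $k$, depending only on $\alpha$ and $\eta$, with the following property. For all $K\ge K_0$, $p\ge p_0$, and integers $b\ge0$, with $m=\lceil\alpha K\rceil$, some ternary linear code covers $\mathcal H(b,p)$ with
\[
N\le Kb+(1+\eta)\frac{mp}{\theta(\alpha)}.
\]
Its nodes combine at most $k$ files, and it uses repair groups of size at most three.
\end{theorem}

\begin{proof}
\textbf{Step 1: Pass to the limit.}
For fixed $c$ and $D$, the value $E(c,D)$ converges. Admissibility is eventually the same as in the limit, unless $c<D$ and $\beta_c=\beta_D$ in the limit. Such a pair has limiting value at most $\max(0,E(c,c))$ and can be ignored. To handle large $D$, let $r=n/m$. We have $\beta_D\le r^D/D!$, $\tau_d\le(1+r)^d/d!$, and $E(D,D)=(1-\beta_D)/G_D$. For $c<D$ we also have $2\gamma\le\prod_{j=c+1}^D(r/j)\le re^r/D$. Hence
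\begin{equation}\label{eq:far}
E(c,D)\to\frac1{e^{1/\alpha}-1}\quad\text{as }D,K\to\infty,
\end{equation}
uniformly in $c$. The same holds for the limiting expressions as $D\to\infty$. It follows that $\theta(K,m)\to\theta(\alpha)$.

\textbf{Step 2: Place small codes on an expander.}
Adding $b$ replicas of each file reduces the problem to $b=0$. Take a small $\delta>0$ and an even $k\ge\delta^{-2}$, and put
\[
m_1=\lceil(\alpha+2\delta)k\rceil<k,\qquad p_1=\frac p{(1-\delta)k}.
\]
By Friedman's theorem \cite{friedman2008}, for even $k\ge4$ and all large $K$, there is a simple $k$-regular graph on $[K]$ whose adjacency eigenvalues, apart from one eigenvalue $k$, have absolute value at most $2\sqrt k$. For every vertex $u$, encode the $k$ files in its neighborhood $\Gamma(u)$ with the ternary code of Theorem~\ref{thm:main}(b) for $m_1$ hot files of rate $p_1$. The total number of nodes satisfies
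\[
\frac N{mp}\le\frac1\alpha\left(\frac{m_1/k}{(1-\delta)\,\theta(k,m_1)}+\frac{3^k}p\right).
\]
As $\delta\to0$, we have $k\to\infty$ and $m_1/k\to\alpha$. By Step~1, we can choose $\delta$ and $k$, and then $p_0$, so that the right side is at most $(1+\eta)/\theta(\alpha)$.

\textbf{Step 3: Divide the requests among the small codes.}
Let $K$ be so large that $m\le(\alpha+\delta)K$, and fix a hot set $A$. For $B\subseteq A$, put $a_u=|\Gamma(u)\cap B|$ and $\bar a=k|B|/K\le m_1-\delta k$. The eigenvalue bound gives $\sum_u(a_u-\bar a)^2\le4k|B|$. Since $(t-s)^+\le t^2/(4s)$ for $s>0$,
\[
\sum_u(a_u-m_1)^+\le\frac{4k|B|}{4\delta k}\le\delta k|B|.
\]
As $\sum_ua_u=k|B|$, we obtain
\begin{equation}\label{eq:cut}
\sum_u\min(a_u,m_1)\ge(1-\delta)k|B|.
\end{equation}

Form a network with capacity $(1-\delta)k$ from a source to each $i\in A$, capacity $1$ from $i$ to each small code $u$ with $i\in\Gamma(u)$, and capacity $m_1$ from each small code to a sink. Consider a cut, and let $B$ be the set of files on its source side. Its capacity is at least $(1-\delta)k(m-|B|)+\sum_u\min(a_u,m_1)$, which is at least $(1-\delta)km$ by \eqref{eq:cut}. So some flow saturates all source edges. Multiplied by $p_1$, this flow splits the rate $p$ of each hot file so that every small code receives at most $p_1$ per file and $m_1p_1$ in total. The small codes can serve these demands.
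\end{proof}

\begin{example}
Let $\alpha=1/2$. By \eqref{eq:Eupper}, pairs with $D\ge5$ give at most $15/94$. Among the ten pairs with $D\le4$, the best is $E(1,3)=5/31>15/94$. Thus $\theta(1/2)=18/31$, against $1/2$ for replication. The corresponding layers combine one, two, and three files, and their sizes are in the proportion $11:12:8$.
\end{example}

\begin{example}
Let $\alpha\to0$. By \eqref{eq:Eupper}, $E(c,D)>0$ requires $\beta_D<2$, which for small $\alpha$ forces $D>2(1/\alpha-1)$. Concentration of the Poisson distribution then gives $G_D=(1-o(1))e^{1/\alpha}$. With \eqref{eq:Eupper} and \eqref{eq:far}, we obtain
\[
\theta(\alpha)=\tfrac12+\big(\tfrac12+o(1)\big)e^{-1/\alpha},
\]
against $\alpha$ for replication.
\end{example}

For general regions, Theorem~\ref{thm:linear} settles only the scalar linear case. We do not know whether vector or nonlinear codes can use fewer than $\nu(\mathcal R)$ nodes for some region $\mathcal R$.

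\end{document}
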